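\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Rates for a Proximal Policy Gradient Method over Feedback Controls with Control Dependent Diffusion}
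\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a proximal policy gradient method that works with feedback controls and attains Nesterov's optimal rates, for a class of stochastic control problems with controlled, possibly degenerate, diffusion and a nonsmooth convex control cost. The error after $k$ iterations is $O(k^{-2})$ in the convex case and $O((1+\sqrt{\mu/L})^{-k})$ in the strongly convex case, where $L/\mu$ is the condition number of the open-loop problem. Policies are sampled on an arbitrary time grid, which does not affect the constants. They need only be measurable, and for linear dynamics with convex costs there is no smallness condition. The method stores the control as a feedback of the state and the momentum as a feedback of a dual state. Both are obtained by forward regressions that cannot increase a duality gap. The analysis allows for approximation errors, measured only along the simulated paths. We also show that the usual pointwise update, with or without momentum, can diverge for every step size on a scalar, strongly convex, linear quadratic problem.
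\end{abstract}

\section{Introduction}

Gradient methods for continuous time stochastic control come in two forms. The open-loop form updates the control as a process. It is gradient descent in a Hilbert space, so for convex problems it converges globally and can be accelerated by momentum. It is hard to run, because the $k$-th iterate is a function of the state processes of all earlier iterates, and the dimension of the functions to be learned grows with $k$. Policy gradient methods (PGM) update a feedback map instead, and the proximal version (PPGM) also handles constraints and nonsmooth costs. The dimension then stays fixed, but the cost is no longer convex in the unknown, even for linear quadratic (LQ) problems, and the Hilbert space theory is lost.

This dilemma is described by \citet{rsz2021}, and for coupled forward-backward equations by \citet{bz2008}. The former apply Nesterov's momentum pointwise to feedback maps and report good numerical performance, but their $O(k^{-2})$ guarantee concerns the open-loop iteration. \citet{rsz2023} prove linear convergence of the feedback iteration without momentum. They require uncontrolled diffusion and a smallness condition, such as a short horizon or a large convexity parameter, which keeps the policies uniformly Lipschitz.

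More is known for special models. \citet{fazel2018} and \citet{grz2024} prove linear convergence of PGM for unconstrained LQ problems. Momentum has been analysed for the deterministic regulator by \citet{fengni}, and for softmax policies on finite state spaces by \citet{chen2024}.

\citet{dz2025} take up the PPGM for linear dynamics with control in the diffusion, control constraints and a large convexity parameter. The update now contains the component $Z$ of the adjoint backward stochastic differential equation (BSDE), and Lipschitz estimates for the policies are not available. They propose to avoid such estimates by working in the space of control processes. Their argument identifies the feedback iteration with the open-loop one, but the two differ: the new feedback map is evaluated at the new state, while the open-loop update evaluates it at the old state. We show in Theorem \ref{thm_div} that the feedback iteration can in fact diverge under their assumptions. The question behind their approach therefore remains: can a method that stores only feedback maps have the guarantees of the Hilbert space theory?

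We show that it can, including the accelerated rates. The method uses two operations. The \emph{primal regression} turns a control process into a policy. It moves forward in time and regresses the control on the state generated by the part of the policy already fitted. The gradient at a policy is a function of the current state, so it is orthogonal to the regression residual, and convexity shows that the cost does not increase. The main difficulty is the momentum. It represents an average of the tangents of the cost at all earlier iterates, and acceleration relies on this average being a lower bound. There is no reason for a regression on the current state to preserve that property. The \emph{dual regression} instead regresses the averaged adjoint process on itself. We prove that the result is again a lower bound, and that its minimum is at least as large. The whole history of the iteration is thus compressed into two Markov chains of the dimension of the state.

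We next compare with other work on controlled diffusion. \citet{kss2021} and \citet{kssz2025} iterate over open-loop controls. \citet{zl2023} study a gradient flow of feedback maps under a priori regularity assumptions. \citet{hqzz2026} treat entropy regularised, uniformly elliptic problems and account for critic and regression errors. \citet{hkj2026} prove global convergence of an adjoint based policy iteration for constrained portfolios, under alignment hypotheses on the iterates. We need no ellipticity, entropy or regularity of the policies, and rely on convexity instead. To our knowledge, no accelerated rate was known for a feedback method in non-quadratic continuous time stochastic control, even with uncontrolled diffusion.

Several ingredients have precedents. The outer iteration is the estimate sequence scheme of \citet{nesterov2004,nesterov2013}. Replacing a process by a Markov one through conditional expectations goes back to \citet{gyongy1986}, and is used iteratively for Schr\"odinger bridges by \citet{shi2023}. Those projections condition on the state of the given process and average its squared diffusion coefficient, which in general does not produce a policy for our dynamics. Fitting a policy one date at a time on its own state distribution is the forward training of \citet{rb2010}. There the expert is queried at the learner's state, whereas our target follows its own trajectory under the same noise. Our lower bounds are of the type used by \citet{bismut1973} and \citet{krotov1996}.

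The main contributions are the invariance of these lower bounds under the dual regression (Theorem \ref{thm_reg}), the resulting optimal rates from any initial policy (Theorem \ref{thm_main}), and their stability under on-policy errors (Theorem \ref{thm_err}). The class of problems contains both cases of \citet{dz2025}, linear dynamics with convex costs on any horizon, and some nonlinear drifts.

Section \ref{sec_problem} sets out the problem, the method and the main result. Section \ref{sec_impl} gives an explicit version for LQ problems and an inexact version for the general case. Section \ref{sec_ex} contains the example of divergence, and Section \ref{sec_conc} some closing remarks. The proofs are collected in the Appendix.

\subsection{Notation}

We write $\HH^2$ for the space of progressively measurable processes with $\|u\|^2:=\E\int_0^T|u_t|^2dt<\infty$, and $\ip{\cdot}{\cdot}$ for its inner product. The space $\mathcal S^2$ consists of the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Matrices carry the Frobenius product. For a symmetric matrix $P$ put $P[x]:=x^\top Px$. For a differentiable function $F$ put
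\[\B F(x';x):=F(x')-F(x)-\nabla F(x)\cdot(x'-x).\]
For convex $\psi$ put $\prox_\psi(a):=\argmin_{a'}\{\half|a'-a|^2+\psi(a')\}$. Measurability is understood up to null sets.

\section{Problem Formulation and Accelerated PPGM}\label{sec_problem}

Fix $T<\infty$ and a $d$-dimensional Brownian motion $W$ with augmented natural filtration $(\F_t)$. An $\R^m$-valued control $u\in\HH^2$ drives the $\R^n$-valued state
\begin{equation}\label{eq_state}
dX_t=b_t(X_t,u_t)\,dt+\sigma_t(X_t,u_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $\sigma_t(x,u)=C_tx+D_tu+\sigma^0_t\in\R^{n\times d}$ is affine with bounded coefficients. We consider
\[
V:=\inf_{u\in\HH^2}\Phi(u),\quad \Phi:=J+\Psi,\quad
J(u):=\E\Big[\int_0^Tf_t(X_t,u_t)dt+g(X_T)\Big],\quad
\Psi(u):=\E\int_0^T\psi(u_t)dt.
\]
Here $\psi\colon\R^m\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous, for instance the indicator of a closed convex set of controls. All coefficients are deterministic and measurable. The functions $b_t,f_t,g$ have Lipschitz derivatives in $(x,u)$, uniformly in $t$. The derivative of $b_t$ and the value $b_t(0,0)$ are bounded, and $f_t(0,0)$, $\nabla f_t(0,0)$ are square integrable in $t$. Finally, either $b_t$ is affine, or $\partial_xf$ and $\nabla g$ are bounded.

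Put $H^y_t(x,u):=y\cdot b_t(x,u)+f_t(x,u)$ and $H_t(x,u,y,q):=H_t^y(x,u)+q\cdot\sigma_t(x,u)$. The adjoint BSDE of $u$ is
\begin{equation}\label{eq_bsde}
dY_t=-\partial_xH_t(X_t,u_t,Y_t,Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=\nabla g(X_T),
\end{equation}
and we write $\nabla J(u)_t:=\partial_uH_t(X_t,u_t,Y_t,Z_t)$. Standard Lipschitz theory \citep[Chapters 3 and 4]{zhang2017} gives $X,Y\in\mathcal S^2$ and $Z\in\HH^2$. If $b$ is affine let $\YY:=\R^n$. Otherwise the conditional a priori estimate for \eqref{eq_bsde} bounds $|Y|$ uniformly in $u$, and we let $\YY$ be the corresponding ball.

The next assumption says that the Hamiltonian is convex up to a quadratic term that can be moved between the running and terminal costs.

\begin{assumption}\label{ass}
There are $\mu\ge0$ and a Lipschitz function $P$ from $[0,T]$ to the symmetric $n\times n$ matrices such that, for a.e.\ $t$, all $y\in\YY$ and all $(x,u),(x',u')$,
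\begin{align*}
\B H^y_t(x',u';x,u)+\half\dot P_t[\delta x]+\delta x^\top P_t\,\delta b+\half\tr(\delta\sigma^\top P_t\,\delta\sigma)&\ge\tfrac\mu2|\delta u|^2,\\
\B g(x';x)&\ge\half P_T[\delta x].
\end{align*}
Here $\delta$ denotes the value at $(x',u')$ minus the value at $(x,u)$.
\end{assumption}

\begin{proposition}\label{prop_cases}
Assumption \ref{ass} holds in each of the following cases, with $\mu>0$ in (ii)--(iv).
\begin{enumerate}[(i)]
\item Convex case: $b$ is affine, and $g$ and $f_t-\frac\mu2|u|^2$ are convex, for some $\mu\geq0$.
\item Standard case: $f_t=f^1_t(x,u)+f^2_t(u)$, where $f^2_t$ is $\nu$-strongly convex and $\nu$ exceeds a constant determined by the other data.
\item Singular case: $b$ is affine, $|D_tu|^2\ge d_0|u|^2$ with $d_0>0$, $g$ is $\nu$-strongly convex, and $\nu$ exceeds a constant determined by the other data.
\item Indefinite LQ case: $d=1$, $b$ is affine, $f_t$ and $g$ are quadratic, and $J$ is strongly convex on $\HH^2$.
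\end{enumerate}
\end{proposition}

Cases (ii) and (iii) correspond to those of \citet{dz2025}, with nonlinear drift allowed in (ii), and with no condition on the horizon or on the other matrices in (iii). By Lemma \ref{lem_exp} there is $L>0$, fixed from now on, such that
\begin{equation}\label{eq_muL}
\tfrac\mu2\|v-u\|^2\le J(v)-J(u)-\ip{\nabla J(u)}{v-u}\le\tfrac L2\|v-u\|^2,\qquad u,v\in\HH^2.
\end{equation}

Fix any grid $\pi=\{0=t_0<\dots<t_N=T\}$, and put $h_i:=t_{i+1}-t_i$, $X_i:=X_{t_i}$ and $\E_i:=\E[\,\cdot\,|\F_{t_i}]$. Let $\HH_\pi\subset\HH^2$ be the subspace of controls that equal an $\F_{t_i}$-measurable variable $u_i$ on each $[t_i,t_{i+1})$. The state equation itself is not discretised. The gradient of $J$ on $\HH_\pi$ is
\[G(u)_i:=h_i^{-1}\,\E_i\int_{t_i}^{t_{i+1}}\nabla J(u)_t\,dt .\]
Let $X^{i,x,a}$ solve \eqref{eq_state} from $x$ at time $t_i$ with constant control $a$, and put $S_i(x,a):=X^{i,x,a}_{t_{i+1}}$. Let $\zeta_i$ be an $\F_{t_{i+1}}$-measurable random element, independent of $\F_{t_i}$, such that every $S_i(x,a)$ is a function of $\zeta_i$. The path of $W-W_{t_i}$ on $[t_i,t_{i+1}]$ always serves. If $b$ is affine then $S_i$ is a random affine map, and we take for $\zeta_i$ its matrix of coefficients.

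A \emph{policy} is a family $\phi=(\phi_i)_{i<N}$ of Borel maps $\R^n\to\R^m$ such that the recursion
\[u^\phi_i=\phi_i(X^\phi_i),\qquad X^\phi_{i+1}=S_i(X^\phi_i,u^\phi_i),\qquad X_0^\phi=x_0,\]
defines an element $u^\phi\in\HH_\pi$. We write $\Pi^\phi$ for the orthogonal projection $(\Pi^\phi z)_i:=\E[z_i|X^\phi_i]$ in $\HH_\pi$.

A \emph{dual pair} $(\Lambda,p)$ consists of $p\in\HH_\pi$ and square integrable, $\F_{t_i}$-measurable variables $\Lambda_i\in\R^n$, $0\le i\le N$, with $\Lambda_0=0$. Each $u\in\HH_\pi$ has a dual pair, given through \eqref{eq_bsde} by
\[\Lambda(u)_i:=Y_{t_i}-P_{t_i}X_i\quad(i\ge1),\qquad p(u):=G(u)-\mu u .\]

\begin{definition}[Forward regressions]\label{def_reg}
The primal regression $\phi=\Reg(z)$ of $z\in\HH_\pi$ is defined successively for $i=0,\dots,N-1$ by
\[\phi_i(X^\phi_i)=\E[z_i\,|\,X^\phi_i].\]
The dual regression $(\hat\Lambda,\hat p)=\Reg^*(\Lambda,p)$ of a dual pair is defined by $\hat\Lambda_0=0$ and, successively,
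\[\hat p_i=\E[p_i\,|\,\hat\Lambda_i],\qquad\hat\Lambda_{i+1}=\E[\Lambda_{i+1}\,|\,\hat\Lambda_i,\zeta_i].\]
\end{definition}

No fixed point is involved, since $X_i^\phi$ is determined by $\phi_0,\dots,\phi_{i-1}$. We have $u^\phi=\Pi^\phi z$, so $\Reg(z)$ is a policy. Likewise $\hat\Lambda$ is a Markov chain in $\R^n$ and $\hat p$ is a feedback of it. The next theorem shows that the first regression improves upper bounds and the second preserves lower bounds.

\begin{theorem}\label{thm_reg}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item If $z\in\HH_\pi$ and $\phi=\Reg(z)$, then $\Phi(u^\phi)\le\Phi(z)-\frac\mu2\|u^\phi-z\|^2$.
\item There is a convex set $\mathcal C$ of triples $(\Lambda,p,c)$, with $(\Lambda,p)$ a dual pair and $c\in\R$, each of which satisfies
\begin{equation}\label{eq_minor}
J(v)\ge c+\ip pv+\tfrac\mu2\|v\|^2\qquad\text{for all }v\in\HH_\pi.
\end{equation}
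For every $u\in\HH_\pi$ it contains the triple $(\Lambda(u),p(u),c(u))$, where $c(u)$ is the constant giving equality at $v=u$. If $(\Lambda,p,c)\in\mathcal C$, then $(\Reg^*(\Lambda,p),c)\in\mathcal C$.
\end{enumerate}
\end{theorem}

Define the parameters of the method by $\lambda_0:=1$ and
\begin{equation}\label{eq_par}
\nu_k:=\mu+2L\lambda_k,\qquad\theta_k:=\frac1{1+\sqrt{L/\nu_k}},\qquad\lambda_{k+1}:=(1-\theta_k)\lambda_k .
\end{equation}

\begin{definition}[Accelerated PPGM]\label{def_alg}
Let $\phi^0$ be any policy, $\theta_{-1}:=1$ and $(\Lambda^{-1},p^{-1}):=0$. For $k\ge0$ put $u^k:=u^{\phi^k}$ and
\begin{align}
(\tilde\Lambda^k,\tilde p^k)&:=(1-\theta_{k-1})(\Lambda^{k-1},p^{k-1})+\theta_{k-1}(\Lambda(u^k),p(u^k)), &(\Lambda^k,p^k)&:=\Reg^*(\tilde\Lambda^k,\tilde p^k),\label{eq_step1}\\
w^k&:=\prox_{\psi/L}\big(u^k-G(u^k)/L\big), & v^k&:=\prox_{\psi/\nu_k}(-p^k/\nu_k),\label{eq_step2}\\
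z^k&:=(1-\theta_k)w^k+\theta_kv^k, &\phi^{k+1}&:=\Reg(z^k).\label{eq_step3}
\end{align}
The output at step $k$ is the policy $\Reg(w^k)$, whose control we denote by $\hat u^k$.
\end{definition}

\begin{remark}
By Lemma \ref{lem_markov}, the variables $\Lambda(u^k)_i$, $p(u^k)_i$ and $w^k_i$ are functions of $X^{\phi^k}_i$. Also $v^k_i$ is a function of $\Lambda^k_i$. Step \eqref{eq_step1} therefore involves only the chains $\Lambda^{k-1},X^{\phi^k},\Lambda^k$, and step \eqref{eq_step3} only $X^{\phi^k},\Lambda^k,X^{\phi^{k+1}}$. Every function to be learned has argument $x\in\R^n$ or $(x,\zeta_i)$, and older iterates can be discarded. Each iteration solves one BSDE, for a feedback control.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm_main}
Let Assumption \ref{ass} hold. For every grid $\pi$, initial policy $\phi^0$, $k\ge0$ and $z\in\HH_\pi$,
\begin{equation}\label{eq_main}
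\Phi(\hat u^k)\le\Phi(z)+L\lambda_k\big(\|z\|^2+\|u^0\|^2\big),\qquad
\lambda_k\le\min\Big\{\frac4{(k+2)^2},\ \Big(1+\sqrt{\frac\mu L}\,\Big)^{-k}\Big\}.
\end{equation}
If $\Phi$ has a minimiser $u^*$ on $\HH^2$, which is the case when $\mu>0$, then
\begin{equation}\label{eq_main2}
\tfrac\mu2\|\hat u^k-u^*\|^2\le\Phi(\hat u^k)-V\le L\lambda_k\big(\|u^*\|^2+\|u^0\|^2\big)+e(\pi),
\end{equation}
where $e(\pi)$ is independent of $k$ and $\phi^0$ and tends to $0$ with the mesh of $\pi$.
\end{theorem}

\begin{remark}
The rates are optimal among methods that use derivatives of the costs only along the paths of their policies. Take $T=N=1$, $x_0=0$, $dX=u\,dt$, $\psi=0$ and $f=\frac\mu2|u|^2$. The problem is then to minimise $g(u)+\frac\mu2|u|^2$ over $\R^n$ with one gradient per iteration. If $n$ is unrestricted, relative accuracy $\epsilon$ requires of order $\epsilon^{-1/2}$ gradients when $\mu=0$, and of order $\sqrt{L/\mu}\,\log(1/\epsilon)$ when $L\ge2\mu>0$. See \citet{ny1983} and \citet[Theorems 2.1.7 and 2.1.13]{nesterov2004}.
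\end{remark}

\section{Implementation}\label{sec_impl}

The conditional expectations in Definition \ref{def_reg} are least squares problems. For LQ problems they can be replaced by linear regressions without loss. In general they are solved approximately, and we bound the effect of the errors.

\subsection{Unconstrained LQ Problem}

Let $b_t,\sigma_t$ be linear, $f_t,g$ quadratic forms, and $\psi=0$. Then $S_i(x,a)=\zeta_i\binom xa$ with a random matrix $\zeta_i$. Let $\mathcal E_i$ be the span of $1$ and the coordinates of $\hat\Lambda_i$. Let $\mathcal E'_i$ be the span of $\mathcal E_i$ and its products with the entries of $\zeta_i$. In Definition \ref{def_reg}, replace conditioning on $X_i^\phi$ by the $L^2$ projection onto affine functions of $X^\phi_i$. Replace conditioning on $\hat\Lambda_i$ and on $(\hat\Lambda_i,\zeta_i)$ by the coordinatewise projections onto $\mathcal E_i$ and $\mathcal E'_i$.

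\begin{theorem}\label{thm_lq}
Let Assumption \ref{ass} hold and let $\phi^0$ be affine. With these replacements all policies are affine, and Theorem \ref{thm_main} holds unchanged.
\end{theorem}

These projections are determined by the joint first and second moments of three chains, which are propagated forward using the first and second moments of $\zeta_i$. The method is then a deterministic recursion on matrices.

\subsection{General Algorithm}

We now let the maps $\phi^{k+1}_i$, and the maps that give $p^k_i$ from $\Lambda^k_i$ and $\Lambda^k_{i+1}$ from $(\Lambda^k_i,\zeta_i)$, be any Borel functions with square integrable outputs, for example neural networks. The targets $z^k,\tilde\Lambda^k,\tilde p^k$ are still defined by \eqref{eq_step1}--\eqref{eq_step3} from the computed iterates. We assume that, for all $k$,
\begin{equation}\label{eq_errors}
\begin{gathered}
\|u^{k+1}-\Pi^{\phi^{k+1}}z^k\|\le\varepsilon,\qquad
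\big\|p^k-(\E[\tilde p^k_i|\Lambda^k_i])_{i<N}\big\|\le\varepsilon',\\
\sum_{i<N}\big\|\Lambda^k_{i+1}-\E[\tilde\Lambda^k_{i+1}|\Lambda^k_i,\zeta_i]\big\|_2\le\eta .
\end{gathered}
\end{equation}
Proximal maps and conditional expectations are nonexpansive, so errors in solving \eqref{eq_bsde} can be absorbed in these three numbers.

\begin{theorem}\label{thm_err}
Let Assumption \ref{ass} and \eqref{eq_errors} hold. There is $K$, depending only on $T$, $x_0$, $b$ and $\sigma$, such that for all $k\ge0$ and $z\in\HH_\pi$,
\begin{equation}\label{eq_inexact}
\Phi(w^k)\le\Phi(z)+L\lambda_k\big(\|z\|^2+\|u^0\|^2\big)+\frac L{2\theta_k^2}\Big(\varepsilon+\frac{\varepsilon'}{\nu_k}\Big)^2+K(1+\|z\|)\frac\eta{\theta_k}.
\end{equation}
Here $\theta_k^{-1}=1+\sqrt{L/\nu_k}$ and $\sqrt{L/\nu_k}\le\min\{\sqrt{L/\mu},\,1+k/2\}$. If $\mu>0$ and $u_\pi$ minimises $\Phi$ on $\HH_\pi$, then any output policy $\phi$ with $\|u^\phi-\Pi^\phi w^k\|\le\varepsilon$ satisfies
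\begin{equation}\label{eq_output}
\|u^\phi-u_\pi\|^2\le\frac8\mu\big(\Phi(w^k)-\Phi(u_\pi)\big)+\frac{2L}\mu\varepsilon^2 .
\end{equation}
\end{theorem}

\begin{remark}
Each error in \eqref{eq_errors} is an $L^2$ regression error under the law from which the algorithm draws its samples. There is no uniform norm, and no density ratio with respect to the optimal state distribution as in \citet{agarwal2021}. With degenerate noise such a ratio may be infinite. The error $\eta$ is a sum over dates, so the tolerance per date for the dual transitions is $\eta/N$.
\end{remark}

\section{An Example of Divergence}\label{sec_ex}

We show that the pointwise update cannot be used in place of Definition \ref{def_alg}. For $\psi=0$ and a feedback map $\phi_t(x)$ in continuous time, that update is
\[\mathcal T(\phi)_t(x):=\phi_t(x)-\tau\,\partial_uH_t\big(x,\phi_t(x),Y^{t,x,\phi}_t,Z^{t,x,\phi}_t\big),\]
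where the state starts from $x$ at time $t$ and follows $\phi$. For linear $\phi$ with continuous gain, $Z$ is taken in its continuous version. Given momentum parameters $m_k\ge0$, let
\begin{equation}\label{eq_point}
\chi^0=\phi^0,\qquad\phi^{k+1}=\mathcal T(\chi^k),\qquad\chi^{k+1}=\phi^{k+1}+m_k(\phi^{k+1}-\phi^k).
\end{equation}
The choice $m_k=0$ is the scheme of \citet[Definition 2.2]{dz2025}, and $m_k=k/(k+3)$ is that of \citet[Algorithm 1]{rsz2021}.

\begin{theorem}\label{thm_div}
Let $n=m=d=1$, $T=1$, $x_0\ne0$, $R\ge2$, $\Gamma>0$ and
\[dX_t=u_t\,dW_t,\qquad f_t(x,u)=\half x^2+xu+\half(R+t)u^2,\qquad g(x)=\half\Gamma x^2 .\]
Let $\phi^0_t(x)=-2(R+\Gamma+1)x$. For every $\tau>0$ and all $m_k\ge0$, the controls generated by \eqref{eq_point} satisfy $\|u^{\phi^k}\|^2\ge x_0^2(e^{\tau^2k^2}-1)$ and $J(u^{\phi^k})\to\infty$.
\end{theorem}

Both costs are strongly convex. For large $R$ the problem is in the standard case of \citet{dz2025}, and for large $\Gamma$ it is in their singular case. Their Theorem 2.4 therefore fails for the feedback scheme. Their estimates concern the open-loop recursion, their equation (9), to which the example does not apply. Theorem \ref{thm_main} covers this problem with $P=0$ and $\mu=R-1$.

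\section{Conclusion}\label{sec_conc}

For problems satisfying Assumption \ref{ass}, restricting a gradient method to feedback maps of fixed dimension costs nothing in the order of its worst case rate. The reason is that both sides of the duality gap can be made Markov without increasing it, each in its own state variable. Our results count iterations. We do not bound the number of samples or the network size needed to achieve \eqref{eq_errors}, nor the rate at which $e(\pi)$ vanishes. The diffusion coefficient is affine throughout, because otherwise the convexity of the Hamiltonian would depend on the unbounded process $Z$.

\appendix
\section{Proofs}

Assumption \ref{ass} is in force, except in the proofs of Proposition \ref{prop_cases} and Theorem \ref{thm_div}. The letter $K$ denotes a constant that is independent of $\pi$ and $k$ and may vary between occurrences. We treat the primal regression first, then the dual regression, and then combine them.

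\begin{lemma}\label{lem_exp}
Let $u\in\HH^2$ have state $X$ and adjoint $(Y,Z)$. Let $X'$ solve \eqref{eq_state} on $[s,s']$ with a control $u'\in\HH^2$, from a square integrable $\F_s$-measurable value. Put $\delta X:=X'-X$, $\delta u:=u'-u$, $\delta f_t:=f_t(X'_t,u'_t)-f_t(X_t,u_t)$ and $R_t:=Y_t\cdot\delta X_t+\half P_t[\delta X_t]$. Then
\begin{equation}\label{eq_local}
\E\Big[R_{s'}-R_s+\int_s^{s'}\delta f_t\,dt\,\Big|\,\F_s\Big]\ge\E\Big[\int_s^{s'}\big(\nabla J(u)_t\cdot\delta u_t+\tfrac\mu2|\delta u_t|^2\big)dt\,\Big|\,\F_s\Big].
\end{equation}
Moreover \eqref{eq_muL} holds for some $L>0$.
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $Y\cdot\delta X$ plus $\delta f$ equals
\[-\partial_xH\cdot\delta X+Y\cdot\delta b+Z\cdot\delta\sigma+\delta f=\nabla J(u)\cdot\delta u+\B H^{Y}(X',u';X,u),\]
where we used that $\sigma$ is affine. The drift of $\half P[\delta X]$ is $\half\dot P[\delta X]+\delta X^\top P\delta b+\half\tr(\delta\sigma^\top P\delta\sigma)$. The stochastic integrands are products of an $\mathcal S^2$ process and an $\HH^2$ process, so the stochastic integrals are martingales. Adding the two drifts and using Assumption \ref{ass} gives \eqref{eq_local}.

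Now take $[s,s']=[0,T]$, $u'=v$ and $X'_0=x_0$. Then $R_0=0$, and $R_T\le g(X'_T)-g(X_T)$ by Assumption \ref{ass}. This gives the lower bound in \eqref{eq_muL}. The first drift alone gives
\[J(v)-J(u)-\ip{\nabla J(u)}{v-u}=\E\Big[\int_0^T\B H^{Y_t}_t(X'_t,v_t;X_t,u_t)\,dt+\B g(X'_T;X_T)\Big].\]
The gradient of $H^y_t$ is Lipschitz uniformly in $t$ and $y\in\YY$, and $\E\sup_t|\delta X_t|^2\le K\|v-u\|^2$. The upper bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_cases}]
In case (i) take $P=0$. Let $I$ denote twice the left side of the first inequality in Assumption \ref{ass}.

In case (ii) the set $\YY$ does not depend on $f^2$. Fix $K$, independent of $f^2$, such that $\nabla g$ and the gradient of $y\cdot b_t+f^1_t$ are $K$-Lipschitz for $y\in\YY$, and $2\delta x\cdot\delta b+|\delta\sigma|^2\le K(|\delta x|^2+|\delta u|^2)$. Take $P_t=-a_tI_n$ with $a_t=Ke^{(K+1)(T-t)}$. The terminal inequality holds, and
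\[I\ge(a_t-K)|\delta x|^2+(\nu-K-Ka_t)|\delta u|^2\ge(\nu-K-Ka_0)|\delta u|^2 .\]

In case (iii) fix $K$, independent of $g$, such that $\nabla f_t$ is $K$-Lipschitz and $2\delta x\cdot\delta b+|\delta\sigma|^2\ge\frac{d_0}4|\delta u|^2-K|\delta x|^2$. This is possible by Young's inequality. Take $P_t=a_tI_n$ with $a_t=\nu e^{-(K+1)(T-t)}$. The terminal inequality holds, and
\[I\ge(a_0-K)|\delta x|^2+(a_0d_0/4-K)|\delta u|^2 .\]
Both coefficients are positive for large $\nu$.

In case (iv) only the homogeneous parts matter. Write them as $b=Ax+Bu$, $f=\half Q[x]+u^\top Sx+\half R[u]$ and $g=\half\Gamma[x]$. Choose $\mu>0$ such that $J-\frac\mu2\|\cdot\|^2$ is still strongly convex. By \citet{sly2016}, strong convexity of an LQ cost is equivalent to strongly regular solvability of its Riccati equation. Hence there is $P$ with $P_T=\Gamma$ and
\[\dot P+PA+A^\top P+C^\top PC+Q=M^\top\Sigma^{-1}M,\]
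where $M=B^\top P+D^\top PC+S$ and $\Sigma=R-\mu I_m+D^\top PD$ is uniformly positive definite. Then $P$ is Lipschitz and $I-\mu|\delta u|^2=\Sigma[\delta u+\Sigma^{-1}M\delta x]\ge0$.
\end{proof}

The next lemma is the only property of the gradient at a policy that we need.

\begin{lemma}\label{lem_markov}
If $u=u^\phi$ for a policy $\phi$, then $Y_{t_i}$ and $G(u)_i$ are $\sigma(X^\phi_i)$-measurable.
\end{lemma}

\begin{proof}
We have $Y_{t_N}=\nabla g(X_N^\phi)$. Suppose that $Y_{t_{i+1}}$ is a function of $X^\phi_{i+1}$. On $[t_i,t_{i+1}]$ let $(\mathcal G_t)$ be the augmented filtration generated by $X^\phi_i$ and $W-W_{t_i}$. The state and the control are adapted to it, and $Y_{t_{i+1}}$ is $\mathcal G_{t_{i+1}}$-measurable. This is a Brownian filtration enlarged by an independent initial variable, so \eqref{eq_bsde} has a $(\mathcal G_t)$-adapted solution on this interval. By uniqueness in $(\F_t)$ that solution is $(Y,Z)$. Hence $Y_{t_i}$ is a function of $X^\phi_i$. Also $\int_{t_i}^{t_{i+1}}\nabla J(u)_t\,dt$ is a function of $X_i^\phi$ and of increments independent of $\F_{t_i}$, so its $\E_i$-expectation is a function of $X^\phi_i$.
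\end{proof}

It follows that the usual proximal gradient inequality holds at a policy with $\|z-u\|$ replaced by the smaller quantity $\|\Pi^\phi z-u\|$.

\begin{lemma}\label{lem_prox}
Let $\phi$ be a policy, $u=u^\phi$ and $w=\prox_{\psi/L}(u-G(u)/L)$. For all $z\in\HH_\pi$,
\[\Phi(w)\le J(u)+\ip{G(u)}{z-u}+\Psi(z)+\tfrac L2\|\Pi^\phi z-u\|^2 .\]
\end{lemma}

\begin{proof}
The control $w$ minimises $v\mapsto J(u)+\ip{G(u)}{v-u}+\Psi(v)+\frac L2\|v-u\|^2$ on $\HH_\pi$. By \eqref{eq_muL} the minimum is at least $\Phi(w)$. Evaluate at $v=\Pi^\phi z$. Lemma \ref{lem_markov} gives $\ip{G(u)}{\Pi^\phi z}=\ip{G(u)}z$, and Jensen's inequality gives $\Psi(\Pi^\phi z)\le\Psi(z)$.
\end{proof}

We turn to the lower bounds. Define the deterministic stage costs
\begin{align*}
\ell_i(x,a)&:=\E\Big[\int_{t_i}^{t_{i+1}}f_t(X^{i,x,a}_t,a)\,dt+\half P_{t_{i+1}}[S_i(x,a)]\Big]-\half P_{t_i}[x]\,\mathbf 1_{i>0}-\tfrac\mu2h_i|a|^2,\quad i<N,\\
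\ell_N(x)&:=g(x)-\half P_T[x].
\end{align*}
For a dual pair $(\Lambda,p)$ define the $\F_{t_i}$-measurable Lagrangians
\begin{align*}
\LL_i(x,a)&:=\ell_i(x,a)+\E_i[\Lambda_{i+1}\cdot S_i(x,a)]-\Lambda_i\cdot x-h_i\,p_i\cdot a,\quad i<N,\\
\LL_N(x)&:=\ell_N(x)-\Lambda_N\cdot x .
\end{align*}
For $i=N$, the argument $a$ and all terms with index $N+1$ are absent from the formulas below. The definition of $\LL_i$ also makes sense for square integrable $\F_{t_i}$-measurable $(x,a)$. It is continuous from $L^2$ to $L^1$, by the $L^2$ stability of \eqref{eq_state} and the linear growth of $\nabla f$ and $\nabla g$. If $v\in\HH_\pi$ has state $X^v$, the terms in $P$ and $\Lambda$ telescope, and
\begin{equation}\label{eq_tele}
\sum_{i=0}^N\E\,\LL_i(X^v_i,v_i)=J(v)-\tfrac\mu2\|v\|^2-\ip pv .
\end{equation}
Put $\omega_i(x,a):=1+|x|+\sqrt{h_i}\,|a|$ and $\omega_N(x):=1+|x|$. The moment estimate for \eqref{eq_state} gives
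\begin{equation}\label{eq_mom}
\|S_i(x,a)\|_2\le K\omega_i(x,a),\qquad\|\omega_i(X^v_i,v_i)\|_2\le K(1+\|v\|),
\end{equation}
where $K$ depends only on $T,x_0,b,\sigma$.

\begin{definition}
Let $r\ge0$. A triple $(\Lambda,p,c)$ is an $r$-certificate if there are $\F_{t_i}$-measurable variables $\alpha_i\in L^1$ and $\rho_i\ge0$, $0\le i\le N$, with $\sum_i\E\alpha_i\ge c$ and $\sum_i\|\rho_i\|_2\le r$, such that
\begin{equation}\label{eq_cert}
\LL_i(x,a)+\rho_i\,\omega_i(x,a)\ge\alpha_i\quad\text{a.s.}
\end{equation}
for each $i$ and each deterministic $(x,a)$. For $i=0$ this is required only at $x=x_0$.
\end{definition}

\begin{lemma}\label{lem_cert}
\begin{enumerate}[(i)]
\item The convex combination, with weights $1-\theta$ and $\theta$, of an $r$-certificate and a $0$-certificate is a $(1-\theta)r$-certificate.
\item An $r$-certificate satisfies $c+\ip pv+\frac\mu2\|v\|^2\le J(v)+Kr(1+\|v\|)$ for all $v\in\HH_\pi$.
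\item For $u\in\HH_\pi$ put $c(u):=J(u)-\frac\mu2\|u\|^2-\ip{p(u)}u$. Then $(\Lambda(u),p(u),c(u))$ is a $0$-certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\LL_i$ is affine in $(\Lambda,p)$.

For (ii), inequality \eqref{eq_cert} extends to simple $\F_{t_i}$-measurable $(x,a)$, and by continuity to square integrable ones. Evaluate it at $(X^v_i,v_i)$, take expectations, sum over $i$, and use \eqref{eq_tele} and \eqref{eq_mom}.

For (iii) let $X$ be the state of $u$, and take $\rho_i=0$ and $\alpha_i=\LL_i(X_i,u_i)$. Then $\sum_i\E\alpha_i=c(u)$ by \eqref{eq_tele}. For $i<N$ apply \eqref{eq_local} on $[t_i,t_{i+1}]$ with $X'=X^{i,x,a}$ and $u'=a$. On the left side,
\[R_t=(Y_t-P_tX_t)\cdot\delta X_t+\half P_t[X'_t]-\half P_t[X_t],\]
and $R_0=0$ when $i=0$ and $x=x_0$. The right side equals
\[h_iG(u)_i\cdot(a-u_i)+\tfrac\mu2h_i|a-u_i|^2=h_i\,p(u)_i\cdot(a-u_i)+\tfrac\mu2h_i(|a|^2-|u_i|^2).\]
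Thus \eqref{eq_local} reads $\LL_i(x,a)\ge\LL_i(X_i,u_i)$. For $i=N$ we have $\LL_N(x)-\LL_N(X_N)=\B g(x;X_N)-\half P_T[x-X_N]\ge0$.
\end{proof}

Inequality \eqref{eq_cert} is tested at deterministic points, so we may take its conditional expectation. This is what allows the dual regression to discard the past.

\begin{lemma}\label{lem_dual}
Let $(\Lambda,p,c)$ be an $r$-certificate. Let $\hat\Lambda_0=0$, and let each $\hat\Lambda_{i+1}$ be a square integrable function of $(\hat\Lambda_i,\zeta_i)$. Put
\[\hat p_i:=\E[p_i|\hat\Lambda_i],\qquad e_0:=0,\qquad e_{i+1}:=\hat\Lambda_{i+1}-\E[\Lambda_{i+1}|\hat\Lambda_i,\zeta_i].\]
Then $(\hat\Lambda,\hat p,c)$ is an $(r+K\sum_i\|e_i\|_2)$-certificate.
\end{lemma}

\begin{proof}
By induction $\hat\Lambda_i$ is $\F_{t_i}$-measurable. Write $\hat\E_i:=\E[\,\cdot\,|\hat\Lambda_i]$. Since $\sigma(\hat\Lambda_i)\subset\sigma(\hat\Lambda_{i-1},\zeta_{i-1})$ for $i\geq1$, the tower property gives
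\[\hat\E_i\Lambda_i=\hat\Lambda_i-\hat\E_ie_i ,\]
and this is trivial for $i=0$. Fix $(x,a)$ and write $S=S_i(x,a)$, which is a function of $\zeta_i$. Then
\[\hat\E_i\E_i[\Lambda_{i+1}\cdot S]=\hat\E_i[\Lambda_{i+1}\cdot S]=\hat\E_i[(\hat\Lambda_{i+1}-e_{i+1})\cdot S]=\E_i[(\hat\Lambda_{i+1}-e_{i+1})\cdot S].\]
The second equality follows by conditioning on $(\hat\Lambda_i,\zeta_i)$. The third holds because the integrand is a function of $(\hat\Lambda_i,\zeta_i)$ and $\zeta_i$ is independent of $\F_{t_i}$. The Lagrangian $\hat\LL_i$ of $(\hat\Lambda,\hat p)$ therefore satisfies
\[\hat\LL_i(x,a)=\hat\E_i\LL_i(x,a)+\E_i[e_{i+1}\cdot S]-\hat\E_i[e_i]\cdot x .\]
By independence and \eqref{eq_mom}, $|\E_i[e_{i+1}\cdot S]|\le K(\E_i|e_{i+1}|^2)^{1/2}\omega_i(x,a)$. Applying $\hat\E_i$ to \eqref{eq_cert}, we obtain \eqref{eq_cert} for $\hat\LL_i$ with
\[\hat\alpha_i:=\hat\E_i\alpha_i,\qquad\hat\rho_i:=\hat\E_i\rho_i+\hat\E_i|e_i|+K(\E_i|e_{i+1}|^2)^{1/2}.\]
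Finally $\E\hat\alpha_i=\E\alpha_i$ and $\|\hat\rho_i\|_2\le\|\rho_i\|_2+\|e_i\|_2+K\|e_{i+1}\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_reg}]
For (i) put $u=u^\phi=\Pi^\phi z$. Lemma \ref{lem_markov} gives $\ip{G(u)}{z-u}=0$, so $J(z)\ge J(u)+\frac\mu2\|z-u\|^2$ by \eqref{eq_muL}. Jensen's inequality gives $\Psi(u)\le\Psi(z)$. For (ii) let $\mathcal C$ be the set of $0$-certificates, and apply Lemma \ref{lem_cert} and Lemma \ref{lem_dual} with $e_i=0$.
\end{proof}

We now prove the inexact result, from which the main theorem follows.

\begin{proof}[Proof of Theorem \ref{thm_err}]
\textbf{Parameters.} By \eqref{eq_par} the sequences $\nu_k$ and $\theta_k$ decrease, and
\begin{equation}\label{eq_id}
\nu_{k+1}=(1-\theta_k)\nu_k+\theta_k\mu,\qquad L\theta_k^2=(1-\theta_k)^2\nu_k,\qquad(1-\theta_k)^{-1}=1+\sqrt{\nu_k/L}.
\end{equation}
Put $a_k:=\sqrt{L/\nu_k}\le\sqrt{L/\mu}$. Then $a_0\le1$ and $a_{k+1}^2\le a_k^2/(1-\theta_k)=a_k^2+a_k$, so $a_k\le1+k/2$. We also note, by induction, that for $s\ge0$
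\begin{equation}\label{eq_rec}
\gamma_0\le s\ \text{ and }\ \gamma_{k+1}\le(1-\theta_k)\gamma_k+s\ \text{ for all }k\quad\Longrightarrow\quad \gamma_k\le s/\theta_k\ \text{ for all }k.
\end{equation}

\textbf{Lower models.} Starting from $\bar p^{-1}=0$ and $c_{-1}=0$, define
\[\bar p^k_i:=\E\big[(1-\theta_{k-1})\bar p^{k-1}_i+\theta_{k-1}p(u^k)_i\,\big|\,\Lambda^k_i\big],\qquad c_k:=(1-\theta_{k-1})c_{k-1}+\theta_{k-1}c(u^k).\]
By Lemma \ref{lem_cert}(i), (iii) and Lemma \ref{lem_dual}, the triple $(\Lambda^k,\bar p^k,c_k)$ is an $r_k$-certificate, where $r_0=K\eta$ and $r_{k+1}=(1-\theta_k)r_k+K\eta$. By \eqref{eq_errors}, $\|p^k-\bar p^k\|\le(1-\theta_{k-1})\|p^{k-1}-\bar p^{k-1}\|+\varepsilon'$. So \eqref{eq_rec} gives
\begin{equation}\label{eq_acc}
r_k\le K\eta/\theta_k,\qquad\|p^k-\bar p^k\|\le\varepsilon'/\theta_k .
\end{equation}
For $v\in\HH_\pi$ define
\begin{align*}
Q_k(v)&:=c_k+\ip{\bar p^k}v+\tfrac{\nu_k}2\|v\|^2+\Psi(v),\\
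M_k(v)&:=c(u^k)+\ip{p(u^k)}v+\tfrac\mu2\|v\|^2+\Psi(v)\\
&\phantom{:}=J(u^k)+\ip{G(u^k)}{v-u^k}+\tfrac\mu2\|v-u^k\|^2+\Psi(v).
\end{align*}
The function $Q_k$ is $\nu_k$-strongly convex, with minimiser $\bar v^k:=\prox_{\psi/\nu_k}(-\bar p^k/\nu_k)$ and finite minimum $Q_k^*$. By \eqref{eq_acc}, $\theta_k\|v^k-\bar v^k\|\le\varepsilon'/\nu_k$.

Since $\bar v^k_i$ is a function of $\Lambda^k_i$, the conditional expectation in the definition of $\bar p^k$ can be dropped in $\ip{\bar p^k}{\bar v^k}$. With \eqref{eq_id} and $\nu_0=\mu+2L$ this gives
\begin{equation}\label{eq_Q}
Q_0^*=M_0(\bar v^0)+L\|\bar v^0\|^2,\qquad Q^*_{k+1}=(1-\theta_k)Q_k(\bar v^{k+1})+\theta_kM_{k+1}(\bar v^{k+1}).
\end{equation}

\textbf{Contraction of the gap.} Put $\Delta_k:=\Phi(w^k)-Q_k^*$. Apply Lemma \ref{lem_prox} to $\phi^0$ with $z=\bar v^0$. As $\|\Pi^{\phi^0}\bar v^0-u^0\|^2\le2\|\bar v^0\|^2+2\|u^0\|^2$, we get $\Delta_0\le L\|u^0\|^2$ from \eqref{eq_Q}.

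Fix $k$ and abbreviate $\theta=\theta_k$, $u=u^{k+1}$, $\Pi=\Pi^{\phi^{k+1}}$, $v=\bar v^{k+1}$ and $\varepsilon_k=\varepsilon+\varepsilon'/\nu_k$. Let $z':=(1-\theta)w^k+\theta v$. Then
\[\Pi z'-u=\theta\,\Pi(v-\bar v^k)+\big[\theta\,\Pi(\bar v^k-v^k)+\Pi z^k-u\big],\]
and the bracket has norm at most $\varepsilon_k$. Using $(s+s')^2\le s^2/(1-\theta)+s'^2/\theta$ and \eqref{eq_id},
\[\frac L2\|\Pi z'-u\|^2\le(1-\theta)\frac{\nu_k}2\|v-\bar v^k\|^2+\frac{L\varepsilon_k^2}{2\theta}.\]
By the convexity of $\Psi$ and the lower bound in \eqref{eq_muL},
\[J(u)+\ip{G(u)}{z'-u}+\Psi(z')\le(1-\theta)\Phi(w^k)+\theta M_{k+1}(v).\]
We insert the last two inequalities in Lemma \ref{lem_prox}, and then use the strong convexity of $Q_k$:
\begin{align*}
\Phi(w^{k+1})&\le(1-\theta)\Big[\Delta_k+Q_k^*+\frac{\nu_k}2\|v-\bar v^k\|^2\Big]+\theta M_{k+1}(v)+\frac{L\varepsilon_k^2}{2\theta}\\
&\le(1-\theta)\Delta_k+(1-\theta)Q_k(v)+\theta M_{k+1}(v)+\frac{L\varepsilon_k^2}{2\theta}.
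\end{align*}
By \eqref{eq_Q} this says $\Delta_{k+1}\le(1-\theta_k)\Delta_k+\theta_kE_k$, where $E_k:=L\varepsilon_k^2/(2\theta_k^2)$. Since $E_k$ is nondecreasing, induction gives
\[\Delta_k\le L\lambda_k\|u^0\|^2+E_k .\]

\textbf{Conclusion.} For $z\in\HH_\pi$, Lemma \ref{lem_cert}(ii) and $\nu_k-\mu=2L\lambda_k$ give
\[Q_k^*\le Q_k(z)\le\Phi(z)+L\lambda_k\|z\|^2+Kr_k(1+\|z\|).\]
Adding the bound on $\Delta_k$ and using \eqref{eq_acc} proves \eqref{eq_inexact}.

For \eqref{eq_output}, apply Lemma \ref{lem_prox} to the output policy $\phi$ with $z=w^k$. Its left side is at least $\Phi(u_\pi)$, so by \eqref{eq_muL}
\[\Phi(u_\pi)\le\Phi(w^k)-\tfrac\mu2\|u^\phi-w^k\|^2+\tfrac L2\varepsilon^2 .\]
Strong convexity also gives $\frac\mu2\|w^k-u_\pi\|^2\le\Phi(w^k)-\Phi(u_\pi)$. It remains to use $\|u^\phi-u_\pi\|^2\le2\|u^\phi-w^k\|^2+2\|w^k-u_\pi\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
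Theorem \ref{thm_reg}(i) gives $\Phi(\hat u^k)\le\Phi(w^k)$. The first inequality in \eqref{eq_main} is then \eqref{eq_inexact} with $\varepsilon=\varepsilon'=\eta=0$.

By \eqref{eq_id}, $\lambda_k/\lambda_{k+1}=1+\sqrt{\nu_k/L}$. Using $\nu_k\ge\mu$ gives the geometric bound on $\lambda_k$. Using $\nu_k\ge2L\lambda_k$, the numbers $s_k:=\lambda_k^{-1/2}\ge1$ satisfy
\[s_{k+1}^2\ge s_k^2+\sqrt2\,s_k\ge(s_k+\half)^2 .\]
Hence $s_k\ge1+k/2$, which is the other bound.

If $\mu>0$ then $\Phi$ is proper, lower semicontinuous and strongly convex, so it has a minimiser. Given a minimiser $u^*$, let $z$ be its orthogonal projection onto $\HH_\pi$, that is, $z_i=h_i^{-1}\E_i\int_{t_i}^{t_{i+1}}u^*_t\,dt$. Then $\|z\|\le\|u^*\|$, and $\Psi(z)\le\Psi(u^*)$ by Jensen's inequality. The second inequality in \eqref{eq_main2} follows with $e(\pi):=|J(z)-J(u^*)|$. Bounded continuous adapted processes are dense in $\HH^2$, and their distance to $\HH_\pi$ tends to $0$ with the mesh. So $z\to u^*$, and $e(\pi)\to0$ by \eqref{eq_muL}. The first inequality in \eqref{eq_main2} is strong convexity at the minimiser.
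\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lq}]
The policies are affine by construction. Let $\Pi^\phi$ now denote the projection onto affine functions of $X^\phi_i$. For an affine policy, the state and adjoint equations on $[t_i,t_{i+1}]$ are linear with data affine in $X^\phi_i$. Backward induction as in Lemma \ref{lem_markov} shows that $Y_{t_i}$ and $G(u^\phi)_i$ are affine in $X^\phi_i$. Since $\Psi=0$, the proofs of Lemma \ref{lem_prox} and Theorem \ref{thm_reg}(i) apply unchanged. In the proof of Theorem \ref{thm_err} we have $\bar p^k=p^k$. Identity \eqref{eq_Q} still holds, because $\bar v^k=-p^k/\nu_k$ lies in the range of the projection that defines $p^k$. It remains to show that the modified dual regression maps $0$-certificates to $0$-certificates.

Let $(\Lambda,p,c)$ be a $0$-certificate. We have $\LL_i(x,a)=\ell_i(x,a)-\xi_i\cdot(x,a)$, where
\[\xi_i:=(\Lambda_i,h_ip_i)-\E_i[\zeta_i^\top\Lambda_{i+1}]\quad(i<N),\qquad\xi_N:=\Lambda_N .\]
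Define $\hat\xi_i$ in the same way from $(\hat\Lambda,\hat p)$. We claim that $\hat\xi_i$ is the coordinatewise projection of $\xi_i$ onto $\mathcal E_i$. The term $p_i$ projects to $\hat p_i$ by definition. The term $\Lambda_i$ projects to $\hat\Lambda_i$, because $\mathcal E_i\subset\mathcal E'_{i-1}$ for $i\ge1$. By independence, $\E_i[\zeta_i^\top\hat\Lambda_{i+1}]$ has coordinates in $\mathcal E_i$. Finally $\E[s\,\zeta_i^\top(\Lambda_{i+1}-\hat\Lambda_{i+1})]=0$ for $s\in\mathcal E_i$, by the definition of $\mathcal E'_i$. This proves the claim.

As $\xi_0$ is deterministic, $\LL_0$ is unchanged. For $i\ge1$, inequality \eqref{eq_cert} at rational points gives $\alpha_i\le-\ell_i^*(\xi_i)$, where $\ell_i^*$ is the Legendre transform of the quadratic form $\ell_i$. Thus $\ell^*_i$ is finite somewhere, so it is a nonnegative quadratic form on a subspace and is $+\infty$ elsewhere. A coordinatewise orthogonal projection commutes with constant matrices and does not increase $L^2$ norms. Hence $\hat\xi_i$ takes values in that subspace and $\E\ell^*_i(\hat\xi_i)\le\E\ell_i^*(\xi_i)$. We may therefore take $\hat\alpha_i:=-\ell_i^*(\hat\xi_i)$.
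\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_div}]
Let $\phi_t(x)=-\beta_tx$ with $\beta$ continuous. Put $I_t:=\int_t^1\beta_s\,ds$, $B(\phi):=I_0$ and $\gamma:=R+\Gamma+1$. The adjoint equation is $dY_t=-(X_t+u_t)dt+Z_t\,dW_t$ with $Y_1=\Gamma X_1$. By It\^o's formula its solution is
\[Y_t=a_tX_t,\qquad Z_t=-a_t\beta_tX_t,\qquad a_t:=\Gamma+1-t-I_t .\]
Since $\partial_uH=Z+x+(R+t)u$, we get $\mathcal T(\phi)_t(x)=-\beta^+_tx$ with the continuous gain
\[\beta^+_t=\beta_t+\tau\big(1-\gamma\beta_t+I_t\beta_t\big).\]
We integrate over $[0,1]$ and use $\int_0^1I_t\beta_t\,dt=\half I_0^2$:
\[B(\mathcal T(\phi))=B(\phi)+\tau\big(1-\gamma B(\phi)+\half B(\phi)^2\big).\]
So $B(\phi)\ge2\gamma$ implies $B(\mathcal T(\phi))\ge B(\phi)+\tau$. The functional $B$ is linear, $B(\phi^0)=2\gamma$ and $m_k\ge0$. Induction in \eqref{eq_point} therefore gives $B(\chi^k)\ge B(\phi^k)\ge2\gamma+k\tau$.

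Under $\phi$ the state solves $dX_t=-\beta_tX_t\,dW_t$, so
\[x_0^2+\|u^\phi\|^2=\E X_1^2=x_0^2\exp\Big(\int_0^1\beta_t^2\,dt\Big)\ge x_0^2\,e^{B(\phi)^2}.\]
This gives the bound on $\|u^{\phi^k}\|$. Since $f\ge0$, also $J(u^{\phi^k})\ge\half\Gamma x_0^2e^{\tau^2k^2}\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2021)]{agarwal2021} Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.}, 22.

\bibitem[Bender and Zhang(2008)]{bz2008} Bender, C. and Zhang, J. (2008). Time discretization and Markovian iteration for coupled FBSDEs. \emph{Ann. Appl. Probab.}, 18.

\bibitem[Bismut(1973)]{bismut1973} Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.}, 44.

\bibitem[Chen et al.(2024)]{chen2024} Chen, Y.-J., Huang, N.-C., Lee, C.-P., and Hsieh, P.-C. (2024). Accelerated policy gradient: on the convergence rates of the Nesterov momentum for reinforcement learning. \emph{ICML}. arXiv:2310.11897.

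\bibitem[Davey and Zheng(2025)]{dz2025} Davey, A. and Zheng, H. (2025). Convergence of proximal policy gradient method for problems with control dependent diffusion coefficients. arXiv:2505.18379.

\bibitem[Fazel et al.(2018)]{fazel2018} Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}.

\bibitem[Feng and Ni(2025)]{fengni} Feng, L. and Ni, Y.-H. (2025). Accelerated optimization landscape of linear-quadratic regulator. \emph{Automatica}.

\bibitem[Giegrich et al.(2024)]{grz2024} Giegrich, M., Reisinger, C., and Zhang, Y. (2024). Convergence of policy gradient methods for finite-horizon exploratory linear-quadratic control problems. \emph{SIAM J. Control Optim.}, 62.

\bibitem[Gy\"ongy(1986)]{gyongy1986} Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71.

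\bibitem[Hernandez et al.(2026)]{hqzz2026} Hernandez, M., Qing, X., Zhou, M., and Zhu, Y. (2026). Continuous-time policy gradient from discrete data: convergence analysis and model-free algorithms. arXiv:2610.28580.

\bibitem[Huh et al.(2026)]{hkj2026} Huh, J., Kim, Y., and Jeong, S. (2026). Self-consistent adjoint policy iteration for constrained dynamic portfolio choice. arXiv:2608.17808.

\bibitem[Kerimkulov et al.(2021)]{kss2021} Kerimkulov, B., \v{S}i\v{s}ka, D., and Szpruch, \L. (2021). A modified MSA for stochastic control problems. \emph{Appl. Math. Optim.}, 84.

\bibitem[Kerimkulov et al.(2025)]{kssz2025} Kerimkulov, B., \v{S}i\v{s}ka, D., Szpruch, \L., and Zhang, Y. (2025). Mirror descent for stochastic control problems with measure-valued controls. \emph{Stochastic Process. Appl.}, 104765.

\bibitem[Krotov(1996)]{krotov1996} Krotov, V. F. (1996). \emph{Global Methods in Optimal Control Theory}. Marcel Dekker.

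\bibitem[Nemirovski and Yudin(1983)]{ny1983} Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Nesterov(2004)]{nesterov2004} Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Nesterov(2013)]{nesterov2013} Nesterov, Y. (2013). Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140.

\bibitem[Reisinger et al.(2021)]{rsz2021} Reisinger, C., Stockinger, W., and Zhang, Y. (2021). A fast iterative PDE-based algorithm for feedback controls of nonsmooth mean-field control problems. arXiv:2108.06740.

\bibitem[Reisinger et al.(2023)]{rsz2023} Reisinger, C., Stockinger, W., and Zhang, Y. (2023). Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM J. Control Optim.}, 61.

\bibitem[Ross and Bagnell(2010)]{rb2010} Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. \emph{AISTATS}.

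\bibitem[Shi et al.(2023)]{shi2023} Shi, Y., De Bortoli, V., Campbell, A., and Doucet, A. (2023). Diffusion Schr\"odinger bridge matching. \emph{NeurIPS}.

\bibitem[Sun et al.(2016)]{sly2016} Sun, J., Li, X., and Yong, J. (2016). Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 54.

\bibitem[Zhang(2017)]{zhang2017} Zhang, J. (2017). \emph{Backward Stochastic Differential Equations}. Springer.

\bibitem[Zhou and Lu(2023)]{zl2023} Zhou, M. and Lu, J. (2023). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.

\end{thebibliography}

\end{document}
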